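# Selecting a Subset of a Bounded Basis without a Bound on the Density

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Birgé & Massart (1997), hereafter BM, prove two kinds of risk bounds for penalized projection estimators of a density $s$. For nested sieves $S_m$ with dimensions $D_m$, their Theorem 3 achieves the best trade-off between the squared bias and $D_m/n$, with a constant that depends on $s$ only through its $\mathbb L^2$-norm $\|s\|$. For richer families, their Theorems 5 and 6 require sup-norm bounds, and choosing among $e^x$ sieves is charged about $\|s\|_\infty x/n$. We ask how far the first result can be pushed towards the second.

For general sieves the sup-norm cannot be avoided: Birgé (2014) gives single models whose minimax risk is proportional to a bound on $\|s\|_\infty$. As he points out, this mechanism is absent for subsets of a uniformly bounded basis, such as the trigonometric one. Every projection estimator then has a variance of order at most $D_m/n$, whatever $s$. Only the *selection* of the subset can bring the sup-norm back, and this is the situation studied here.

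Several upper bounds are available. The arguments of Massart (2007, Chapter 7) and Lerasle (2012) go through the largest variance of a unit vector of a sieve, which is of order at most $\sqrt D\,\|s\|$ in dimension $D$. Methods that control the coefficients one at a time pay a logarithmic factor for each of them (Bunea, Tsybakov, Wegkamp & Barbu 2010; Reynaud-Bouret, Rivoirard & Tuleau-Malot 2011). Birgé (2014) treats unbounded densities by truncation. For a bounded basis, we know of no earlier lower bound exceeding the rate $(D+x)/n$ of the Gaussian theory (Birgé & Massart 2001).

Consider at most $e^x$ subsets of size at most $D$ among $N$ uniformly bounded orthonormal functions. Assume that $3\le D\le n/\log^2(nN)$ and $1\le x\le D\log(eN/D)$. We show that the correct variance term is

$$\frac{D+x\,s^{**}(w)}{n},\qquad w=w(D,x)=\frac1D\max\Big\{1,\frac{x}{\log(eN/D)}\Big\},\tag{1}$$

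where $s^{**}(w)$ is the average over $(0,w)$ of the decreasing rearrangement of $s$. One estimator achieves (1) for all square integrable densities, with constants free of $s$. Under any prescribed bound on the function $s^{**}$, in the sense of Section 2.2, no estimator does better for the worst family. On the ball $\|s\|\le2$ this gives the rate

$$n^{-1}\Big[D+\min\big\{x\sqrt D,\ \sqrt{xD\log(eN/D)}\big\}\Big].$$

For instance, let $x=D\ge\log n$ and let $N/D$ be a power of $n$. The arguments quoted above then leave a gap between $D/n$ and $D\log n/n$, and the true order is $D\sqrt{\log n}/n$.

Behind $w$ lies the ratio of the entropy of the family to the sum of its marginal entropies. When nothing is assumed about $s$, we prove that this sum governs the risk for every family, up to a factor $\log\log N$ and for the least favourable assignment of frequencies.

## 2 The statistical framework

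### 2.1 The sieves and the estimator

We observe $n\ge3$ i.i.d. variables $X_i$ with distribution $P=s\cdot\mu$, where $\mu$ is a probability and $s\in\mathbb L^2(\mu)$. Let $P_n$ be the empirical measure and $\nu_n=P_n-P$. We are given an orthonormal system $\{\varphi_\lambda\}$ of $N$ functions, a family $\mathcal M$ of nonempty sets of indices with $D_m=|m|\le n$, and weights satisfying

$$x_m\ge1,\qquad\sum_{m\in\mathcal M}e^{-x_m}\le1.$$

Thus $x_m$ plays the role of $L_mD_m$ in BM, but it may be smaller than $D_m$. Let $S_m$ be the span of $\{\varphi_\lambda\}_{\lambda\in m}$, let $s_m$ be the projection of $s$ onto $S_m$, and put $\hat s_m=\sum_{\lambda\in m}P_n(\varphi_\lambda)\varphi_\lambda$. We use two assumptions.

**A:** *$\|\sum_{\lambda\in m}\varphi_\lambda^2\|_\infty\le\Phi^2D_m$ for all $m\in\mathcal M$.*

**U:** *$\|\varphi_\lambda\|_\infty\le\Phi$ for all $\lambda$.*

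The first is Assumption N(ii) of BM without the nesting. The second implies the first.

For $\mathcal C\subset\mathcal M$, let $T(\mathcal C)$ be the union of the unit balls of the spaces $S_m$, $m\in\mathcal C$. With independent random signs $\varepsilon_i$, put

$$\hat R(\mathcal C)=\mathbb E_\varepsilon\sup_{t\in T(\mathcal C)}\Big|\frac1n\sum_{i=1}^n\varepsilon_it(X_i)\Big|,\qquad R(\mathcal C)=\mathbb E\hat R(\mathcal C).$$

Let $\bar D_m$ be the power of two lying in $[D_m,2D_m)$ and let

$$\mathcal C_m=\{m'\in\mathcal M:\ \bar D_{m'}=\bar D_m,\ x_{m'}\le x_m\},$$

so that $|\mathcal C_m|\le e^{x_m}$. Our estimator is $\tilde s=\hat s_{\tilde m}$, where $\tilde m$ minimizes $-\|\hat s_m\|^2+\mathrm{pen}(m)$ and

$$\mathrm{pen}(m)=4000\,\big[\hat R^2(\mathcal C_m)+\Phi^2D_m/n\big].$$

Rademacher penalties are due to Koltchinskii (2001) and Bartlett, Boucheron & Lugosi (2002). We have not tried to optimize the constants or the cost of computation.

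### 2.2 Rearrangements and marginal entropy

Let $s^*$ be the nonincreasing rearrangement of $s$ (Bennett & Sharpley 1988). Set $s^{**}(w)=w^{-1}\int_0^ws^*$ for $w\le1$ and $s^{**}(w)=1$ for $w>1$. This function is nonincreasing, and $s^{**}(w/r)\le r\,s^{**}(w)$ for $r\ge1$. For $w\le1$,

$$1\le s^{**}(w)\le w^{-1/p}\|s\|_p,\qquad P\{s>s^{**}(w)\}\le w\,s^{**}(w).\tag{2}$$

The last inequality holds because the set in question has $\mu$-measure at most $w$.

We call *profile* a nonincreasing function $\psi$ on $(0,1]$ such that $w\psi(w)$ is nondecreasing and $\psi(1)=1$. Let $\mathcal D(\psi)$ be the set of square integrable densities with $s^{**}\le2\psi$. The profile $1$ describes densities bounded by 2, and the profile $1/w$ imposes no restriction. For $\psi=w^{-1/p}$, the set $\mathcal D(\psi)$ contains the square integrable densities with $\|s\|_p\le2$. We put

$$\mathrm{Risk}_n(\mathcal M,\psi)=\inf_{\hat s}\ \sup\Big\{\mathbb E\|\hat s-s\|^2:\ s\in\mathcal D(\psi)\cap\bigcup_{m\in\mathcal M}S_m\Big\}.$$

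The *marginal entropy* of a family $\mathcal C$ is

$$H(\mathcal C)=\max_\pi\sum_\lambda\pi_\lambda\log(e/\pi_\lambda),\qquad\pi_\lambda=\pi\{m:\lambda\in m\},$$

where $\pi$ runs over the probabilities on $\mathcal C$. It is at least the size of the largest member. The function $u\log(e/u)$ is concave and increasing on $[0,1]$. Hence, if the members have at most $D$ points and their union has at most $N'$ points, with $N'\ge D$, then

$$H(\mathcal C)\le D\log(eN'/D).\tag{3}$$

### 2.3 Blocks of frequencies

All our lower bounds use the cosine basis $\varphi_0=1$, $\varphi_\lambda=\sqrt2\cos(\lambda y)$, with $\mu$ uniform on $[0,\pi]$. Given an integer $a\ge1$, we partition the frequencies into the blocks

$$\Lambda(j)=\{\lambda\ge0:\ |\lambda-(2a-1)j|<a\},\qquad j\ge0.$$

Let $\mathcal B(a,k,J)$ be the family of the sets $\Lambda(0)\cup\Lambda(j_1)\cup\dots\cup\Lambda(j_k)$ with $1\le j_i\le kJ$ and $j_i\equiv i$ modulo $k$. It has $J^k$ members. Each has at most $3ka$ points, all among the first $3kaJ$ frequencies. One member contains $\{0,\dots,ka\}$.

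## 3 Presentation of some of the results

The letters $c$ and $C$ denote positive constants, which are universal unless their arguments are displayed. The sign $\asymp$ means equality up to universal factors. The benchmark of Theorem 3 of BM is

$$\mathcal O_n(s)=\min_{m\in\mathcal M}\big[\|s-s_m\|^2+D_m/n\big].$$

The three propositions below concern the cosine basis and are proved in Section 5.

### 3.1 The number of sieves

In the Gaussian theory one may have $e^{CD}$ sieves of dimension $D$ at no cost. For square integrable densities the limit is much lower.

**Proposition 1** *Given $\Gamma:\mathbb N\to[0,\infty)$, consider all $n\ge3$ and all families with $D_m\le n$ having at most $e^{\Gamma(D)}$ members of each size $D$. The following are equivalent.*

*(i) There is a constant $C(\Gamma)$ such that, for each such $n$ and family, some estimator satisfies $\mathbb E\|\hat s-s\|^2\le C(\Gamma)\mathcal O_n(s)$ whenever $\|s\|\le2$.*

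*(ii) $\Gamma(D)=O(\sqrt D)$.*

### 3.2 Selecting blocks

Let $\mathcal M$ consist of all unions of $\Lambda(0)$ with some of the blocks $\Lambda(1),\dots,\Lambda(B)$, where $B\ge2$. Here $N=a+B(2a-1)$.

**Proposition 2** *If $N\log^2(nN)\le n$, then for every profile $\psi$,*

$$\inf_{\hat s}\ \sup_{s\in\mathcal D(\psi)}\frac{\mathbb E\|\hat s-s\|^2}{\mathcal O_n(s)}\ \asymp\ 1+\frac{\log B}{a}\,\psi(1/a).$$

*For $2\le p\le\infty$, the same holds over the ball $\|s\|_p\le2$ with $\psi(1/a)=a^{1/p}$.*

Suppose that $B$ is a power of $n$. The ideal choice of blocks can then be mimicked over this ball exactly when their length is at least of order $(\log n)^{p/(p-1)}$. The extreme values $\log^2n$ and $\log n$ happen to be the lengths used in other settings by Hall, Kerkyacharian & Picard (1998) and Cai (1999).

### 3.3 A fixed density

One might hope to rescue the benchmark by letting the constant depend on $s$ in an arbitrary way. Take the previous family with $a=\lceil\log n\rceil$ and $B=\lceil\sqrt n\rceil$. Then $\sum_me^{-D_m}\le(1+e^{-a})^B\le e$, so condition (19) of BM holds with $L_m=1$.

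**Proposition 3** *For these families and suitable weights, every density $s\in\mathbb L^2$ satisfies*

$$\mathbb E\|\tilde s-s\|^2=o\big(\sqrt{\log n}\big)\,\mathcal O_n(s).$$

*Conversely, let $\hat s_n$ be any estimators and let $\delta_n>0$ tend to zero. Then*

$$\limsup_n\frac{\mathbb E\|\hat s_n-s\|^2}{\delta_n\sqrt{\log n}\ \mathcal O_n(s)}=+\infty$$

*for all $s$ outside a meagre subset of the set of square integrable densities, endowed with the $\mathbb L^2$-distance.*

### 3.4 Sketch of the proofs

For the upper bounds, we split the observations according to whether $s\le h$ or $s>h$. The first group behaves as for a bounded density and costs $hx/n$. In the second group the empirical coefficients may be strongly correlated, so we use only their marginal distributions. This costs $P\{s>h\}H/n$, and the choice $h=s^{**}(x/H)$ balances the two terms.

For the lower bounds, we put a Fejér peak in the density and modulate it at unknown frequencies. A modulated peak occupies a single block, but it must be detected where the noise is largest.

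## 4 The theorems

### 4.1 Known inequalities

Let $\mathcal F$ be a separable class of functions with $|f|\le b$ and $Pf^2\le v$. Put $Z=\sup_{\mathcal F}|\nu_n(f)|$, and define $\hat R$ and $R$ as in Section 2.1 with $\mathcal F$ in place of $T(\mathcal C)$. Symmetrization gives $\mathbb EZ\le2R$. For $z>0$, each of the following three inequalities holds with probability at least $1-e^{-z}$:

$$Z\le2\,\mathbb EZ+\sqrt{2vz/n}+3bz/n,\tag{4}$$

$$R\le2\hat R+2bz/n,\qquad\hat R\le2R+2bz/n.\tag{5}$$

The first follows from the inequality of Talagrand (1996) in the form given by Bousquet (2002). The other two follow from the concentration of conditional Rademacher averages (Boucheron, Lugosi & Massart 2003).

We also use the version of Fano's lemma due to Birgé (2005); see Massart (2007, Corollary 2.18). Suppose that $M\ge2$ probabilities $Q_i$ have mutual Kullback divergences at most $\frac12\log M$, and that the events $A_i$ are disjoint. Then

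$$\min_iQ_i(A_i)\le2e/(2e+1)<6/7.\tag{6}$$

### 4.2 Upper bounds

The next two theorems hold for every density $s\in\mathbb L^2(\mu)$, every $q\ge1$ and every $m\in\mathcal M$.

**Theorem 1** *Under* **A**,

$$\mathbb E\|\tilde s-s\|^q\le C(q,\Phi)\big[\|s-s_m\|^2+V_m/n\big]^{q/2}\tag{7}$$

*with $V_m=D_m+x_ms^{**}(1/D_m)+D_mx_m^2/n$.*

This is close to what the classical variance argument gives. The main upper bound is the following one.

**Theorem 2** *Under* **U**, *inequality (7) holds with $V_m=H(\mathcal C_m)$. If $D_m\log^2(nN)\le n$, it also holds with*

$$V_m=D_m+x_m\,s^{**}\big(x_m/H(\mathcal C_m)\big),$$

*and with $V_m=D_m+x_m\,s^{**}(w(D_m,x_m))$, where $w$ is defined in (1).*

By (3), the first assertion gives the variance term $D_m\log(eN/D_m)/n$ for every square integrable density. Complete subset selection therefore needs no sup-norm bound. What depends on the size of $s$ is the gain from using a smaller family.

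### 4.3 Lower bounds

**Theorem 3** *Let $a,k,J\ge1$ be integers and $\psi$ a profile. Put $h=\psi(1/a)$ and $\gamma=\min\{k,8\log(28kJ)\}$. For every estimator $\hat s$, possibly randomized, there is a density $s\in\mathcal D(\psi)$ lying in a sieve of $\mathcal B(a,k,J)$ such that*

$$\mathbb P\Big[\|\hat s-s\|^2\ge c\min\Big\{\frac{hk\log(2J)}n,\frac{h^2}{a\gamma}\Big\}\Big]\ge\frac17.$$

*If $\psi=w^{-1/p}$, one can moreover require $\|s\|_p\le2$.*

By the last sentence, the lower bounds deduced below for the profile $w^{-1/p}$ also hold on the ball $\|s\|_p\le2$.

**Corollary 1** *If $\mathcal B(a,k,J)$ uses only the first $N$ frequencies and $ka\log^2(nN)\le n$, then*

$$\mathrm{Risk}_n(\mathcal B(a,k,J),\psi)\ge c\,k\big[a+\psi(1/a)\log(2J)\big]/n.$$

**Proof:** Since $kJ\le N$, we have $\gamma\log(2J)\le32\log^2(nN)$. As $h\ge1$, the second term of the minimum in Theorem 3 is at least $1/32$ times the first. This gives the term containing $\psi$. The term $ka/n$ follows in the same way from $\mathcal B(1,ka,1)$, whose only member is $\{0,\dots,ka\}$. □

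**Theorem 4** *Let $3\le D\le N$, $D\log^2(nN)\le n$ and $1\le x\le D\log(eN/D)$. For every profile $\psi$,*

$$\max_{\mathcal M}\ \mathrm{Risk}_n(\mathcal M,\psi)\asymp\frac{D+x\,\psi(w(D,x))}n,$$

*where $\mathcal M$ runs over the families of at most $e^x$ subsets, of size at most $D$, of the first $N$ frequencies. One family gives the lower bound for all $\psi$.*

Particular families may be easier than the worst one. The last theorem applies to every family, when $s$ is unrestricted.

**Theorem 5** *Let $\mathcal M$ be any family of nonempty subsets of $\{1,\dots,N\}$, with largest size $D$, and let $n\ge\max\{2D,\log(2N)\}$. There is an injection $\iota$ of $\{1,\dots,N\}$ into the frequencies such that the family*

$$\mathcal M'=\big\{\{0,\dots,D-1\}\cup\iota(m):\ m\in\mathcal M\big\}$$

*satisfies, for the profile $\psi(w)=1/w$,*

$$\frac{c\,H(\mathcal M)}{n\log\log(16N)}\le\mathrm{Risk}_n(\mathcal M',\psi)\le\frac{C\,H(\mathcal M)}n.$$

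*The upper bound holds for every injection.*

We have not determined the exact order within this factor $\log\log N$.

## 5 Examples

### 5.1 The number of sieves

**Proof of Proposition 1:** Assume (ii) and take $x_m=\Gamma(D_m)+2\log(D_m+1)\le C(\Gamma)\sqrt{D_m}$. By (2) and $D_m\le n$, the quantity $V_m$ of Theorem 1 is at most $C(\Gamma)\|s\|D_m$. This gives (i).

Assume (i) and fix $D\ge3$. Take $a=\lfloor D/3\rfloor$ and $J=\lfloor e^{\Gamma(D)}\rfloor$, and enlarge each member of $\mathcal B(a,1,J)$ to size $D$. For large $n$, Theorem 3 with $\psi=w^{-1/2}$ provides a density with $\|s\|\le2$ and $\mathcal O_n(s)\le D/n$ at which the risk is at least $c\sqrt a\,\Gamma(D)/n$. Hence $\Gamma(D)\le C(\Gamma)\sqrt D$. □

The failure can be severe. For $a=\lceil n^{2/3}\rceil$, the family $\mathcal B(a,1,2^a)$ satisfies $\sum_me^{-D_m}\le1$ and $D_m/n\le6n^{-1/3}$. Yet by Theorem 3, the minimax risk over its densities with $\|s\|\le2$ does not even tend to zero.

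### 5.2 Selecting blocks

**Proof of Proposition 2:** If $m$ has $k$ blocks besides $\Lambda(0)$, put $x_m=1+k\log B$. Then $\sum_me^{-x_m}=e^{-1}(1+1/B)^B\le1$.

For $k\ge1$ we have $ka\le D_m\le3ka$ and $\log(eN/D_m)\le\log(eB)\le3\log B$. Therefore $w(D_m,x_m)\ge1/(9a)$ and $x_m\le3D_m(\log B)/a$. For $k=0$, we have $x_ms^{**}(w(D_m,x_m))\le D_m$. Theorem 2 gives

$$\mathbb E\|\tilde s-s\|^2\le C\Big[1+\frac{\log B}a\,s^{**}(1/a)\Big]\mathcal O_n(s),\tag{8}$$

which proves the upper bound. The lower bound follows from Corollary 1 applied to $\mathcal B(a,1,B)\subset\mathcal M$, since $\mathcal O_n(s)\le3a/n$ on its sieves. □

### 5.3 A fixed density

**Proof of Proposition 3:** By the Cauchy–Schwarz inequality, $s^{**}(w)\le w^{-1/2}\big(\int_0^w(s^*)^2\big)^{1/2}=o(w^{-1/2})$. The first assertion thus follows from (8).

The square integrable densities form a complete metric space, on which $\mathcal O_n$ is continuous. The risk of $\hat s_n$ is lower semicontinuous, by Fatou's lemma along almost everywhere convergent subsequences. Hence the sets

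$$\mathcal G_j=\big\{s:\ \mathbb E\|\hat s_n-s\|^2\le j\delta_n\sqrt{\log n}\,\mathcal O_n(s)\text{ for all }n\ge j\big\},\qquad j\ge3,$$

are closed. It suffices to prove that they have empty interiors.

Suppose that $\mathcal G_j$ has interior points. By Fejér's theorem, one of them is a cosine polynomial $u$. Choose $\alpha\in(0,1)$ such that $s'=(1-\alpha)u+\alpha s$ belongs to $\mathcal G_j$ for every density $s$ with $\|s\|\le2$. For large $n$ the spectrum of $u$ lies in $\Lambda(0)$. If $s$ lies in a sieve of $\mathcal B(a,1,B)$, then so does $s'$, and $\mathcal O_n(s')\le3a/n$.

A sample from $s$ becomes a sample from $s'$ when each observation is replaced, with probability $1-\alpha$, by a draw from $u$. Computed on the new sample, $\alpha^{-1}(\hat s_n-(1-\alpha)u)$ is a randomized estimator of $s$. Uniformly over these densities $s$, its risk is at most

$$3j\alpha^{-2}\delta_n\sqrt{\log n}\ a/n=o\big((\log n)^{3/2}/n\big).$$

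This contradicts Theorem 3 with $\psi=w^{-1/2}$. □

## 6 Proofs

### 6.1 An oracle inequality with constants free of the density

**Proposition 4** *Under* **A**, *inequality (7) holds with $V_m=D_m+nR^2(\mathcal C_m)$.*

**Proof:** Write $Z(\mathcal C)=\sup_{t\in T(\mathcal C)}|\nu_n(t)|$ and

$$U=\max_m\Big[Z(\mathcal C_m)-18\hat R(\mathcal C_m)-9\Phi\sqrt{\bar D_m/n}\Big]_+.$$

We first show that

$$\mathbb P\big[U>\xi\|s\|/\sqrt n\big]\le Ce^{-\xi/(60\Phi)}\qquad\text{for }\xi\ge1.\tag{9}$$

Fix a power of two $D\le2n$, and put $b=\Phi\sqrt D$ and $\rho=b/\sqrt n$. The classes $\mathcal C_m$ with $\bar D_m=D$ are totally ordered by inclusion. The corresponding functions $t$ satisfy $|t|\le b$ and $Pt^2\le b\int|t|s\,d\mu\le b\|s\|$.

For $l\ge0$, group together the classes for which $2^l\rho\le R(\mathcal C_m)+\rho<2^{l+1}\rho$. Apply (4) to the largest class of a nonempty group and (5) to its smallest class. With probability at least $1-2e^{-z}$, every class $\mathcal C$ of the group then satisfies

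$$Z(\mathcal C)\le8\cdot2^l\rho+\sqrt{2b\|s\|z/n}+3bz/n,\qquad2\hat R(\mathcal C)+\rho\ge2^l\rho-2bz/n.$$

On this event,

$$Z(\mathcal C)-18\hat R(\mathcal C)-9\rho\le-2^l\rho+\sqrt{2b\|s\|z/n}+21bz/n.$$

The right-hand side is at most $\xi\|s\|/\sqrt n$ for $z=\min(z_1,z_2)$, where

$$z_1=\frac{(\xi\|s\|+2^lb)^2}{8b\|s\|}\ge\frac18\Big(\frac{\|s\|}b+\frac b{\|s\|}\Big)+\frac{2^l\xi}4,$$

$$z_2=\frac{\sqrt n\,(\xi\|s\|+2^lb)}{42b}\ge\frac\xi{60\Phi}+\frac{2^l\sqrt n}{42}.$$

The last step uses $\|s\|\ge1$. As $D$ varies, $b/\|s\|$ runs through a geometric progression with ratio $\sqrt2$. So the sum of $e^{-z_1}$ over $D$ and $l$ is at most $Ce^{-\xi/4}$. There are at most $2+\log_2n$ values of $D$, so the sum of $e^{-z_2}$ is at most $Ce^{-\xi/(60\Phi)}$. Since $\Phi\ge1$, (9) follows.

Let $\chi_m^2=\sum_{\lambda\in m}\nu_n^2(\varphi_\lambda)\le Z^2(\mathcal C_m)$. By the definition of $U$, we have $4\chi_m^2\le\mathrm{pen}(m)+12U^2$ for all $m$. The definition of $\tilde s$ gives (BM, Lemma 1)

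$$\|s-\tilde s\|^2\le\|s-s_m\|^2+\mathrm{pen}(m)-\mathrm{pen}(\tilde m)+2\nu_n(\tilde s-s_m).$$

Since $\tilde s-s_m$ involves only the indices in $m\cup\tilde m$,

$$2\nu_n(\tilde s-s_m)\le\tfrac14\|\tilde s-s_m\|^2+4\chi_m^2+4\chi_{\tilde m}^2.$$

Combining these bounds with $\|\tilde s-s_m\|^2\le2\|\tilde s-s\|^2+2\|s-s_m\|^2$, we get

$$\|s-\tilde s\|^2\le3\|s-s_m\|^2+4\,\mathrm{pen}(m)+48U^2.$$

The moments of $\mathrm{pen}(m)$ are controlled by (5), and those of $U$ by (9). The resulting term $\|s\|^2/n$ is absorbed by the others, because

$$\|s\|^2=\|s-s_m\|^2+\sum_{\lambda\in m}(P\varphi_\lambda)^2\le\|s-s_m\|^2+\Phi^2D_m.\qquad\square$$

### 6.2 Proof of Theorems 1 and 2

Fix $m$ and write $\mathcal C=\mathcal C_m$, $T=T(\mathcal C)$, $H=H(\mathcal C)$ and $x=x_m$. Let $D\le2D_m$ be the largest size of a member of $\mathcal C$. By Proposition 4, it remains to bound $R(\mathcal C)$.

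**Lemma 1** *Let $\mathcal F$ be a union of at most $e^x$ classes, each with Rademacher average at most $\rho$. If $|f|\le b$ and $Pf^2\le v$ on $\mathcal F$, then*

$$R(\mathcal F)\le2\rho+2\sqrt{vx/n}+6bx/n.$$

**Proof:** Put $g(z)=2\rho+\sqrt{2vz/n}+3bz/n$. For each class, apply (4) to the functions $(\varepsilon,y)\mapsto\varepsilon f(y)$, and take a union bound. The supremum over $\mathcal F$ is then stochastically dominated by $g(x+\zeta)$, with $\zeta$ standard exponential. By concavity its mean is at most $g(x+1)\le g(2x)$. □

**Proof of Theorem 1:** By the Cauchy–Schwarz inequality, the unit ball of each sieve has Rademacher average at most $\Phi\sqrt{D/n}$. Put $h=s^{**}(1/D)\le2s^{**}(1/D_m)$. For $t\in T$, (2) gives

$$Pt^2\le h+\Phi^2D\,P\{s>h\}\le(1+\Phi^2)h.$$

Lemma 1 with $b=\Phi\sqrt D$ completes the proof. □

From now on we assume **U**. The next lemma handles the set where $s$ is large.

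**Lemma 2** *For every measurable set $A$, the class $\{t\mathbb 1_A:t\in T\}$ has Rademacher average at most $2\Phi\sqrt{P(A)H/n}$.*

**Proof:** Condition on the sample and let $n_A$ be the number of observations in $A$. We may assume $n_A>0$. The sums $Y_\lambda=\sum_i\varepsilon_i(\varphi_\lambda\mathbb 1_A)(X_i)$ are subgaussian with variance factor $\Phi^2n_A$. Hence $\zeta_\lambda=Y_\lambda^2/(4\Phi^2n_A)$ satisfies $\mathbb E_\varepsilon e^{\zeta_\lambda}\le\sqrt2$.

Let $\hat m\in\mathcal C$ maximize $\sum_{\lambda\in\hat m}\zeta_\lambda$, and let $\pi$ be its conditional distribution. Whenever $\pi_\lambda>0$, Jensen's inequality gives $\mathbb E_\varepsilon[\zeta_\lambda\mid\lambda\in\hat m]\le\log(\sqrt2/\pi_\lambda)$. Therefore

$$\mathbb E_\varepsilon\max_{m'\in\mathcal C}\sum_{\lambda\in m'}Y_\lambda^2\le4\Phi^2n_A\sum_\lambda\pi_\lambda\log(\sqrt2/\pi_\lambda)\le4\Phi^2n_AH.$$

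The maximum on the left is $n^2$ times the square of the supremum to be bounded. We conclude by taking expectations. □

On the set where $s$ is bounded, the last term of Lemma 1 is too large if $b=\Phi\sqrt D$. We shall truncate $t$ and control the remainder by Maurey's sampling argument. Its use here follows the margin bounds of Schapire, Freund, Bartlett & Lee (1998); see also Rudelson & Vershynin (2008) for sparse trigonometric sums.

**Lemma 3** *Let $h\ge1$ and $A=\{s>h\}$. If $D\log^2(nN)\le2n$, then for all $u>0$,*

$$\mathbb E\sup_{t\in T}P_n\big(\{|t|>u\}\setminus A\big)\le(36+240\Phi^2)\,h/u^2.$$

**Proof:** We may assume $u\le b=\Phi\sqrt D$. Put

$$r=\lceil18b^2u^{-2}\log(4n)\rceil\le19b^2u^{-2}\log(4n).$$

Let $\mathcal W$ be the set of averages of $r$ functions taken among $0$ and the $\pm\sqrt D\varphi_\lambda$, so that $|\mathcal W|\le(2N+1)^r$. Define

$$E_f=\{|f|>2u/3\}\setminus A,\qquad V=\max_{f\in\mathcal W}\big[P_n(E_f)-2P(E_f)\big].$$

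For any set $E$ we have $\mathbb E\exp[nP_n(E)-2nP(E)]\le1$. Hence $\mathbb EV\le r\log(2N+1)/n$.

The coefficients of $t\in T$ have $\ell^1$-norm at most $\sqrt D$. So $t$ is the mean of a random function taking its values among $0$ and the $\pm\sqrt D\varphi_\lambda$. Let $f\in\mathcal W$ be the average of $r$ independent copies of it, and let $\mathbb P'$, $\mathbb E'$ refer to this randomness. At every point $y$, Hoeffding's inequality gives

$$\mathbb P'\big[|f(y)-t(y)|>u/3\big]\le2e^{-ru^2/(18b^2)}\le1/(2n).$$

Consequently

$$P_n(\{|t|>u\}\setminus A)\le2\,\mathbb E'P_n(E_f)\le4\,\mathbb E'P(E_f)+2V,$$

$$\mathbb E'P(E_f)\le P(\{|t|>u/3\}\setminus A)+1/(2n)\le9h/u^2+1/(2n).$$

The expectation in the lemma is thus at most $u^{-2}[36h+40b^2\log(4n)\log(2N+1)/n]$. It remains to note that $\log(4n)\log(2N+1)\le3\log^2(nN)$. □

**Proof of Theorem 2:** Lemma 2, with $A$ the whole space, gives $nR^2(\mathcal C)\le4\Phi^2H$. As $D_m\le H$, this proves the first assertion. It also proves the second when $x\ge H$.

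Suppose that $x<H$. Put $h=s^{**}(x/H)$, $A=\{s>h\}$ and $\tau=\sqrt{hn/x}$. Let $[t]$ be $t$ truncated to $[-\tau,\tau]$, and write

$$t=t\mathbb 1_A+[t]\mathbb 1_{A^c}+(t-[t])\mathbb 1_{A^c}.$$

We bound the Rademacher averages of the three resulting classes.

- By (2), $P(A)\le hx/H$. So Lemma 2 bounds the first by $2\Phi\sqrt{hx/n}$.
- For the second, the contraction principle (Ledoux & Talagrand 1991, Theorem 4.12) lets us take $\rho=2\Phi\sqrt{D/n}$ in Lemma 1, with $v=h$ and $b=\tau$. This gives $4\Phi\sqrt{D/n}+8\sqrt{hx/n}$.
- By Lemma 3, the third is at most
$$\int_\tau^\infty\mathbb E\sup_{t\in T}P_n(\{|t|>u\}\setminus A)\,du\le C(\Phi)h/\tau=C(\Phi)\sqrt{hx/n}.$$

Hence $nR^2(\mathcal C)\le C(\Phi)(D_m+hx)$, which is the second assertion.

Finally, (3) with $N'=N$ and with $N'=D|\mathcal C|$ yields $H\le2D_m\min\{\log(eN/D_m),2x\}$. Thus $x/H\ge w(D_m,x)/4$, and the third assertion follows. □

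### 6.3 Proof of Theorem 3

Let $F(y)=\sum_{|\lambda|<a}(1-|\lambda|/a)\cos(\lambda y)$ be the Fejér kernel. It satisfies $0\le F\le a$, $\int F\,d\mu=1$ and $\|F\|^2\ge2a/3$. For $j\ge1$ put $e_j(y)=\cos((2a-1)jy)$. The spectrum of $Fe_j$ lies in $\Lambda(j)$. Both $F$ and $F^2$ have degree less than $2a-1$. So for any finite sum $f=\sum_{j\ge1}\beta_je_j$,

$$\int Ff\,d\mu=0,\qquad\int Ff^2d\mu=\tfrac12\sum_j\beta_j^2,\qquad\int F^2f^2d\mu=\tfrac12\|F\|^2\sum_j\beta_j^2.\tag{10}$$

*The modulations.* Consider the words $\theta=((j_i,\sigma_i))_{i\le k}$, with $j_i$ as in Section 2.3 and $\sigma_i=\pm1$. There are $(2J)^k$ of them. Put $f_\theta=\sum_i\sigma_ie_{j_i}$.

At least half of the words satisfy $\|f_\theta\|_\infty^2\le k\gamma$. This is obvious if $\gamma=k$. Otherwise we use the argument of Salem & Zygmund (1954). In the variable $(2a-1)y$, the polynomial $f_\theta$ has degree at most $kJ$. By Bernstein's inequality, its sup-norm is at most twice its largest modulus on $7kJ$ equally spaced points of the circle. For random signs, Hoeffding's inequality shows that this modulus exceeds $\sqrt{2k\log(28kJ)}$ with probability at most $1/2$.

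Among these words, choose a maximal set $\Theta$ with mutual Hamming distances larger than $k/8$, starting from two words that differ by a global change of sign. A Hamming ball of radius $k/8$ contains at most $(8e)^{k/8}(2J)^{k/8}\le(2J)^{3k/4}$ words. Hence $|\Theta|\ge\max\{2,\frac12(2J)^{k/4}\}$, which implies

$$\log|\Theta|\ge(k/8)\log(2J).$$

*The densities.* For $\theta\in\Theta$ define

$$s_\theta=1-\alpha+\alpha F(1+\eta f_\theta),\qquad\alpha=\frac h{2a}\le\frac12,\qquad\eta^2=\min\Big\{\frac{\log(2J)}{64n\alpha},\frac1{4k\gamma}\Big\}.$$

Then $|\eta f_\theta|\le1/2$. By (10), $s_\theta$ is a density lying in a sieve of $\mathcal B(a,k,J)$, and

$$\alpha F/2\le s_\theta\le1+hF/a.$$

The upper bound and the two monotonicity properties of $\psi$ give

$$s_\theta^{**}(w)\le1+\min\{h,h/(aw)\}\le1+\psi(w)\le2\psi(w).$$

It also gives $\|s_\theta\|_p\le1+ha^{-1/p}$, and this bound equals 2 when $\psi=w^{-1/p}$.

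*Conclusion.* For $\theta\ne\theta'$ in $\Theta$, the squared coefficients of $f_\theta-f_{\theta'}$ have a sum between $k/4$ and $4k$. By (10),

$$\|s_\theta-s_{\theta'}\|^2\ge\alpha^2\eta^2ak/12,\qquad n\int\frac{(s_\theta-s_{\theta'})^2}{s_{\theta'}}\,d\mu\le4n\alpha\eta^2k\le\tfrac12\log|\Theta|.$$

The second expression bounds the Kullback divergence between the distributions of the samples. Adding an independent randomization does not change this divergence. The events $\{\|\hat s-s_\theta\|^2<\alpha^2\eta^2ak/48\}$ are disjoint, so (6) applies to them. The theorem follows, since

$$\alpha^2\eta^2ak=\min\Big\{\frac{hk\log(2J)}{128n},\frac{h^2}{16a\gamma}\Big\}.\qquad\square$$

### 6.4 Proof of Theorem 4

The upper bound is Theorem 2 with $x_m=x$, because $w(D,x)$ is nonincreasing in $D\le N$.

For the lower bound, put $\ell=\log(eN/D)$, $w=w(D,x)\le1$ and

$$k=\min\{\lceil x/\ell\rceil,\lfloor D/3\rfloor\},\qquad a=\lfloor D/(3k)\rfloor,\qquad J=\big\lfloor\min\{e^{x/k},N/D\}\big\rfloor.$$

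Then $J^k\le e^x$, $D/6\le ka\le D/3$ and $3kaJ\le N$. So $\mathcal B(a,k,J)$ is one of the families considered, and Corollary 1 applies to it.

Since $Dw=\max\{1,x/\ell\}$, we have $Dw/6\le k\le2Dw$. It follows that $aw\ge1/12$, and hence $\psi(1/a)\ge\psi(w)/12$. Moreover

$$\log(2J)\ge\max\big\{\log2,\min(x/k,\ell-1)\big\}\ge\tfrac13\min(x/k,\ell),$$

so that $k\log(2J)\ge x/18$. Substituting these bounds in Corollary 1 gives the result. □

## 7 Marginal entropy and disjoint subsets

Theorem 5 rests on the fact that a family with a large marginal entropy contains many disjoint pieces.

**Proposition 5** *Let $\mathcal M$ be a family of nonempty subsets of $\{1,\dots,N\}$. There exist $d,J\ge1$ and $J$ disjoint sets of size $d$, each contained in a member of $\mathcal M$, such that*

$$H(\mathcal M)\le\big[6+2\log_2\log(eN)\big]\,d\log(eJ).$$

**Proof:** Let $D$ be the largest size of a member. For each $d=1,2,4,\dots$ with $d\le D$, choose a maximal collection of disjoint sets of size $d$ contained in members of $\mathcal M$. Let $J_d\ge1$ be their number and $U_d$ their union. Put $U_d=\emptyset$ for $d>D$, and $G=\max_dd\log(eJ_d)$.

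By maximality, $|m\setminus U_d|<d$ for all $m$ and $d$. The sets $U_d\setminus U_{2d}$ cover $U_1$, which is the union of all members. Each member has fewer than $2d$ points in $U_d\setminus U_{2d}$, and this set has at most $dJ_d$ points. By (3) with $N'=2dJ_d$, its contribution to $H(\mathcal M)$ is at most

$$2d\log(eJ_d)\le2\min\{G,\ d\log(eN)\}.$$

The values $d\le G/\log(eN)$ thus contribute at most $4G$ in total. Since always $d\le G$, there are at most $1+\log_2\log(eN)$ other values, each contributing at most $2G$. □

**Proof of Theorem 5:** For any injection, $H(\mathcal M')\le D+H(\mathcal M)\le2H(\mathcal M)$. The upper bound follows from the first assertion of Theorem 2.

For the lower bound, take $d$ and $J$ from Proposition 5 and put $a=\lceil d/2\rceil$, so that $2a-1\le d\le D$. For each $j\le J$, let $\iota$ map $2a-1$ points of the $j$th disjoint set onto $\Lambda(j)$. Extend $\iota$ injectively in any way. Every member of $\mathcal B(a,1,J)$ is then contained in a member of $\mathcal M'$.

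Apply Theorem 3 with $\psi=1/w$, for which $h=a$ and $\gamma=1$. As $\log(2J)\le n$, we obtain

$$\mathrm{Risk}_n(\mathcal M',\psi)\ge c\,a\log(2J)/n\ge c\,d\log(eJ)/(3n),$$

and Proposition 5 completes the proof. □
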